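\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\bigbox}{\mathop{\boxplus}\limits}

\title{Quantum Sampling With and Without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum algorithm can be given a probability distribution as the frequencies of symbols in a string of known length $n$, or as a procedure that prepares a sample entangled with arbitrary garbage. Belovs conjectured that these two models are equivalent. We compare them with no assumption relating $n$ to the number of queries $T$.

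If the distribution is uniform on an unknown $n$-element set, then $T$ queries to a random ordering of the set can be simulated \emph{exactly} with $O(T)$ calls to the procedure. Hence every problem that is invariant under permutations of the input positions can be solved, with constant query overhead, from such quantum samples of position--symbol pairs. As an application, we extend quantum search with known variable costs from the OR function to all symmetric functions.

For arbitrary frequencies, $O(T^{3/2})$ calls suffice for any fixed precision. The exponent $3/2$ is optimal for search problems. For decision problems, it cannot be lowered below $6/5$.
\end{abstract}

\section{Introduction}

A classical algorithm whose answer does not depend on the order of its input gains nothing from choosing which entries to read. It may as well shuffle the string first, and then each new query returns a random unread entry. A symmetric problem is therefore a problem about drawing balls from an urn. This reasoning fails for quantum algorithms, where queries are made in superposition and can be undone. We show that its conclusion holds nevertheless, and we determine how much is lost if the balls are returned to the urn.

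\paragraph{Models.}
Belovs~\cite{belovs:distributions} lists four ways to give a probability distribution $p$ to a quantum algorithm. In his model~(i), used in~\cite{bravyi}, the algorithm queries a string of length $n$ in which the symbol $a$ has frequency $p_a$. In his model~(iv), used in~\cite{montanaro,gilyen}, it runs a procedure preparing $\sum_a\sqrt{p_a}\ket a\ket{\psi_a}$, where the $\psi_a$ are unknown garbage states. One query in the first model prepares such a state. Belovs conjectured that the two models are equivalent; see also~\cite{gilyen}.

For very long strings, this follows from known tools. As in Zhandry's compressed oracle~\cite{zhandry}, keep one register per position. Answer a query by running the procedure in that register, reading the symbol, and running the procedure backwards. This simulates a string with independent entries, which $o(n^{1/3})$ queries cannot tell from model~(i)~\cite[Section 3]{belovs:distributions}. But most symmetric problems of interest, such as element distinctness or $k$-sum, need many more than $n^{1/3}$ queries. Our results hold for all $n$ and for any number of queries $T$. We always assume that $n$ is known, and we count queries only.

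\paragraph{Sampling without Replacement.}
We define a quantum urn, and prove that it can exactly simulate any $T$-query algorithm on a shuffled string, using $O(T)$ draws. When all symbols are distinct, model~(iv) implements these draws with constant average overhead. Thus the conjecture holds, with no error, for uniform distributions on $n$-element sets.

Any string has distinct symbols once each is tagged with its position. So every symmetric problem, over any alphabet and with any promise, has an asymptotically query-optimal algorithm that touches its input only through a procedure preparing $n^{-1/2}\sum_i\ket{i,x_i}\ket{\psi_i}$.

This has consequences in the usual query model. For every symmetric function $f$ of $n$ variables,
\[
Q\bigl(f(g_1,\dots,g_n)\bigr)=O\Bigl(Q(f)\sqrt{\tfrac1n\textstyle\sum_i Q(g_i)^2}\Bigr),
\]
where $Q$ is bounded-error quantum query complexity. For the OR function, this is Ambainis' search with known variable times~\cite{ambainis:variable}. Also, if the $n$ entries are scattered among $N$ otherwise blank positions, then $O(\sqrt{N/n}\,Q(f))$ queries suffice. The effect of hiding an input in this way was raised as a general question by Gilani, Wang, Wu and Zhou~\cite{gilani}.

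\paragraph{Sampling with Replacement.}
Without the tags, model~(iv) cannot tell two equal symbols from one symbol sampled twice. We prove that $O(T^{3/2})$ queries still suffice for any fixed precision, regardless of $n$ and the alphabet. We give search problems showing that no smaller exponent works, and a decision problem ruling out all exponents below $6/5$. So the conjecture fails if it is required for all $n$, and the optimal overhead of a general simulation is a power of $3/2$.

\paragraph{Techniques.}
The closest earlier work is Carolan's compressed permutation oracle~\cite{carolan}. It uses the same draw operation as our urn, and Carolan and Majenz~\cite{carolanMajenz}, building on ideas of Rosmanis~\cite{rosmanis}, bound its error by $O(T/\sqrt n)$. This gives an approximate version of our first result for $T=o(\sqrt n)$. Huang, Li, Ye and Zheng~\cite{huang} use that oracle to show that quantum speed-ups for symmetric functions are at most quadratic. Exact simulators of a random permutation are also known~\cite{foxman}, but they apply Clebsch--Gordan transforms over an explicitly given set. Our set is unknown, and each of its elements carries garbage.

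We store the purified permutation as a \emph{harmonic} function of the balls drawn, that is, a function summing to zero in each argument. These cancellation conditions also appear in~\cite{carolanMajenz}. We show that every symmetric operation on harmonic functions is free. A query damages harmonicity slightly, and our main step is to repair the damage exactly, with five draws.

The $O(T^{3/2})$ bound comes from the adversary bound for general input oracles~\cite{belovs:variations}. It extends the way garbage is cancelled in~\cite[Section 4.2]{belovs:distributions}. The lower bounds are recording arguments in the spirit of Liu and Zhandry~\cite{liu}, applied to paired symbols as in Paninski's construction~\cite{paninski}.

\section{Preliminaries}

We write $X^*$ for the adjoint of $X$, $1_P$ for the indicator of $P$, and $[n]$ for $\{1,\dots,n\}$. As in~\cite{belovs:distributions}, $\boxplus$ is the direct sum of vectors. An algorithm may apply its oracle, the inverse, and their controlled versions.

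The \emph{type} of a string $x\in A^n$ is the vector $m=(m_a)_{a\in A}$, where $m_a$ is the number of occurrences of $a$. A function or a search problem is \emph{symmetric} if its promise and its correct outputs depend only on the type.

For a unit vector $\psi$ orthogonal to $e_0=\ket0$, the reflection
\[
R_\psi=I-(e_0-\psi)(e_0-\psi)^*
\]
maps $e_0$ to $\psi$.

\subsection{Relative $\gamma_2$-norm}

Fix a finite family of unitary oracles $O_z$. For a family of operators $X=(X_{zz'})$, we abbreviate the relative $\gamma_2$-norm $\gamma_2(X_{zz'}\mid O_z-O_{z'})$ to $\cost(X)$. It is the infimum of $\max_z\|\Upsilon_z\|\cdot\max_{z'}\|\Phi_{z'}\|$ over all factorisations
\[
X_{zz'}=\Upsilon_z^*\bigl((O_z-O_{z'})\otimes I\bigr)\Phi_{z'}.
\]
We use the following properties from~\cite{belovs:variations}. The cost satisfies the triangle inequality. The cost of a direct sum of operators is the largest cost of a summand. Replacing $X_{zz'}$ by $P_zX_{zz'}P'_{z'}$, with contractions $P_z$ and $P'_{z'}$, does not increase the cost. The family $(X_{z'z}^*)$ has the same cost as $X$. Finally, $\cost(X)\le\gamma_2(X\mid Y)\cost(Y)$.

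\begin{thm}[\cite{belovs:variations}]\label{thm:adv}
Let $(O_z)$ be a finite family of oracles.
\begin{itemize}
\item[(a)] Evaluating a function $f(z)$ with bounded error takes $\Theta\bigl(\cost(1_{f(z)\ne f(z')})\bigr)$ queries.
\item[(b)] For unit vectors $\sigma_z$ and fixed $\varepsilon>0$, a state within distance $\varepsilon$ of $\sigma_z\otimes\ket0$ can be prepared with $O\bigl(1+\cost(1-\ip{\sigma_z}{\sigma_{z'}})\bigr)$ queries to $O_z$. The constant depends only on $\varepsilon$.
\end{itemize}
\end{thm}

\section{Models}\label{sec:models}

The alphabet $A$ and the length $n$ are known. The type $m$ is unknown, and $p_a=m_a/n$. We keep the numbering of~\cite{belovs:distributions} for two of the models, and add a fifth one.

\begin{itemize}
\item[(i)] The standard input oracle of a string $x\in A^n$ of type $m$.

\item[(iv)] A unitary mapping $\ket0$ to $\psi=\sum_a\sqrt{p_a}\ket a\ket{\psi_a}$. The algorithm must work for all unit vectors $\psi_a$ and all such unitaries on the given registers.

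\item[(v)] An \emph{urn}. Besides its work-space, the algorithm has a register holding a list $\vec a=(a_1,\dots,a_k)$ of symbols, initially empty. Let $j_a$ be the number of occurrences of $a$ in $\vec a$. The list \emph{fits} $m$ if $j_a\le m_a$ for all $a$. Such lists form an orthonormal basis of a space $\cL_m$. For $k<n$, a draw is the isometry
\begin{equation}\label{eqn:draw}
D_m\ket{\vec a}=\sum_{c\in A}\sqrt{\frac{m_c-j_c}{n-k}}\;\ket{\vec a,c}.
\end{equation}
A query $C_m$ acts on the list and on a flag with values $0$, $1$ and ``idle''. It exchanges $F\otimes\ket0$ and $D_mF\otimes\ket1$ for all $F$ in the domain of $D_m$, and it fixes the orthogonal complement of these vectors. Between queries, the algorithm may apply any unitary that preserves the multiset of symbols in the list. We call such unitaries \emph{free}.
\end{itemize}

Thus, in model~(v), the symbols in hand can be read and rearranged at no cost, but obtaining or discarding one takes a query.

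For an algorithm $\cA$ in model~(i), let $\cA(m)$ be its final density matrix, averaged over all strings of type $m$. To \emph{produce} this state means to leave it as the reduced state of designated work registers. In the next three theorems, $\cA$ makes $T\ge1$ queries.

\begin{thm}\label{thm:urn}
There is an algorithm in model~(v) that produces $\cA(m)$ exactly, for every type $m$, using $O(T)$ queries. If $T+2\le n/3$, it makes $10T$ queries, and its list is never longer than $T+2$. Otherwise, its queries simply draw all $n$ symbols one by one.
\end{thm}

\begin{thm}\label{thm:sets}
There is an algorithm in model~(iv) that makes $O(T)$ queries and produces $\cA(m)$ exactly whenever all $m_a\le1$, that is, whenever $p$ is uniform on an $n$-element set.
\end{thm}

\begin{thm}\label{thm:upper}
For every $\varepsilon>0$, there is an algorithm in model~(iv) that makes $O(T^{3/2})$ queries and produces $\cA(m)$ within trace distance $\varepsilon$, for every type $m$. The constant depends only on $\varepsilon$.
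\end{thm}

\begin{thm}\label{thm:lower}
Fix $\delta>0$, and let $n$ be a sufficiently large multiple of $6$.
\begin{itemize}
\item[(a)] There is a symmetric search problem solvable with bounded error in $O_\delta(n^{1/3})$ queries in model~(i), on which every algorithm making at most $n^{1/2-\delta}$ queries in model~(iv) has worst-case success probability below $1/3$.
\item[(b)] There is a symmetric decision problem whose bounded-error complexity is $O(n^{5/12})$ in model~(i), and more than $n^{1/2-\delta}$ in model~(iv).
\end{itemize}
\end{thm}

Theorem~\ref{thm:urn} is the core of the paper. We prove it in Section~\ref{sec:without}, together with Theorem~\ref{thm:sets} and its consequences. Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Section~\ref{sec:with}.

\section{Sampling without Replacement}\label{sec:without}

We first work with an urn holding a set $B$ of $n$ distinct balls. The symbols will later be their colours.

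\subsection{Harmonic Functions}

Let $\cF_k$ be the space of functions on $k$-tuples of distinct balls, so that the list register is $\cF=\bigoplus_{k\le n}\cF_k$. The group $\mathrm{Sym}(B)$ acts on $\cF$ by renaming the balls. It acts trivially on all work-spaces, which we denote by $\cM$. A map is \emph{equivariant} if it commutes with this action.

For $r\in[k]$, let $\partial_r\colon\cF_k\to\cF_{k-1}$ sum over the $r$-th argument, which ranges over the balls not used by the other arguments. Put
\[
\partial F=\bigbox_{r\in[k]}\partial_rF\in\cF_{k-1}\otimes\C^k,
\qquad \cH_k=\ker\partial,\qquad \cH_0=\cF_0,\qquad \cH=\bigoplus_k\cH_k.
\]
Vectors in $\cH\otimes\cM$ are called \emph{harmonic}. We write $\cH_{\le t}=\bigoplus_{k\le t}\cH_k$.

An operator is \emph{formal} if, on lists of each length $k$, it equals $\sum_{\sigma\in S_k}\sigma\otimes M_\sigma$, where $\sigma$ permutes the entries of the list and $M_\sigma$ is a matrix between work-spaces. Formal operators are equivariant and preserve harmonicity. They are closed under products, adjoints and functional calculus, so a formal contraction can be dilated to a formal unitary.

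The space $\cF_k$ is a multiple of the regular representation of $S_k$. Hence a formal unitary is unitary in every representation of $S_k$. In particular, it defines a free unitary on lists of symbols.

\begin{lem}\label{lem:free}
Every equivariant isometry from a subrepresentation of $\cH\otimes\cM$ into $\cH\otimes\cM$ is the restriction of a formal unitary.
\end{lem}

\begin{proof}
Consider an equivariant map $X\colon\cH_k\to\cH_l$, extended by zero to a map $\cF_k\to\cF_l$. Its entry at $(\vec b',\vec b)$ depends only on the partial matching $\{(s,r): b'_s=b_r\}$. By M\"obius inversion, $X$ is a linear combination of the matrices
\[
X_\tau(\vec b',\vec b)=\prod_{(s,r)\in\tau}1_{b'_s=b_r},
\]
where $\tau$ ranges over the partial matchings between $[l]$ and $[k]$. If $\tau$ misses some $r\in[k]$, then $X_\tau$ factors through $\partial_r$ and vanishes on $\cH_k$. If $\tau$ misses some $s\in[l]$, then the range of $X_\tau$ lies in the range of $\partial_s^*$, which is orthogonal to $\cH_l$. Thus only perfect matchings contribute: $X=0$ if $k\ne l$, and otherwise $X$ is a combination of permutations of the arguments.

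So every equivariant operator on $\cH\otimes\cM$ is the restriction of a formal one. The given isometry extends to an equivariant unitary on $\cH\otimes\cM$, since isomorphic subrepresentations have isomorphic complements. Restriction to $\cH\otimes\cM$ is a $*$-homomorphism of finite-dimensional $C^*$-algebras, so any unitary in its image has a unitary preimage.
\end{proof}

We also need to know how draws interact with the sums $\partial_s$. Put $\nu=n-k+1$. Then $\partial_r\partial_r^*=\nu I$, and the isometry $D_r=\partial_r^*/\sqrt\nu$ draws a ball and inserts it at place $r$. For $h\in\cH_{k-1}$ and $s\ne r$,
\begin{equation}\label{eqn:exchange}
\partial_s\partial_r^*h=-\sigma_{sr}h,
\end{equation}
where $\sigma_{sr}$ turns a function of $(b_t)_{t\ne r}$ into a function of $(b_t)_{t\ne s}$ by substituting $b_r$ for $b_s$. Indeed, the left-hand side sums $h$ over all admissible values of $b_s$ except $b_r$, and the full sum is zero.

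Each $\sigma_{sr}$ is a permutation of $k-1$ arguments, and $\sigma_{rs}=\sigma_{sr}^{-1}$. Hence
\begin{equation}\label{eqn:J}
\partial\partial^*=\nu I-J\quad\text{on }\cH_{k-1}\otimes\C^k,
\qquad\text{where}\quad J=\sum_{s\ne r}\sigma_{sr}\otimes\ket s\langle r|.
\end{equation}
The operator $J$ is formal and Hermitian, and $\|J\|\le k-1$.

\subsection{Restoring Harmonicity}

A \emph{circuit} is a product of formal unitaries and urn queries, with ancillas starting in a fixed state. Circuits are equivariant and can be run in reverse. Several circuits can share their queries when a work register selects which of them to run.

The next lemma removes the non-harmonic part of a vector $F$, provided that $\partial F$ can be obtained from another branch of the superposition. The circuit is essentially one Grover iteration.

\begin{lem}\label{lem:clean}
Let $1\le k\le n/3$, and let $L\colon\cF_{k-1}\otimes\cM\to\cF_{k-1}\otimes\C^k$ be a formal contraction. There is a circuit with two queries that maps $F\boxplus h$ to a harmonic vector whenever
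\[
F\in\cF_k,\qquad h\in\cH_{k-1}\otimes\cM,\qquad \partial F=Lh.
\]
It uses only lists of lengths $k-1$ and $k$.
\end{lem}

\begin{proof}
Add a pointer register $\C^k$, and let $u$ be its uniform unit vector. Put $G=\partial/\sqrt{k\nu}$, and let $\hat D=\sum_rD_r\otimes\ket r\langle r|$, which is an isometry. Then
\[
\hat D^*(F\otimes u)=GF
\qquad\text{and}\qquad
(I\otimes uu^*)\hat Dv=(G^*v)\otimes u .
\]
One query, conjugated by a permutation of the list controlled by the pointer, performs
\begin{equation}\label{eqn:swap}
\Psi\boxplus y\;\longmapsto\;\bigl(\Psi+\hat D(y-\hat D^*\Psi)\bigr)\boxplus\hat D^*\Psi
\end{equation}
for $\Psi\in\cF_k\otimes\C^k$ and $y\in\cF_{k-1}\otimes\C^k$. Define
\[
Z=\frac{k\nu}{2}(\nu I-J)^{-1},\qquad
v=-ZGF,\qquad
y=GF+v=\frac{(I-Z)L}{\sqrt{k\nu}}\,h .
\]
The vectors $GF$, $v$ and $y$ are formal images of $h$, so they are harmonic. By~\eqref{eqn:J}, $2GG^*v=-GF$. Therefore $F'=F+2G^*v$ satisfies $GF'=0$, and it is harmonic as well.

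Since $k\le\nu/2$, we have $0\preceq Z\preceq kI$. So the formal map $h\mapsto y$ has norm at most $\sqrt{k/\nu}\le1$. The circuit is as follows.
\begin{enumerate}
\item Use a dilation of this map to split $h$ into $y$ and a harmonic remainder. Make the remainder idle. Attach $u$ to $F$.
\item Apply~\eqref{eqn:swap}, obtaining $(F\otimes u+\hat Dv)\boxplus GF$. Make the second summand idle.
\item Apply $I-2uu^*$ to the pointer of the first summand. It becomes $-F'\otimes u+\hat Dv$.
\item Apply~\eqref{eqn:swap} again. As $\hat D^*(F'\otimes u)=0$, the result is $(-F'\otimes u)\boxplus v$.
\end{enumerate}
Both this vector and the idle branches are harmonic.
\end{proof}

To answer a query, we will single out one ball $b_0$, which may or may not be in the list already. We store the basis vector $\ket{b_0}\ket{b_1,\dots,b_k}$ of $\C^B\otimes\cF_k$ as follows. If $b_0$ differs from the other balls, the list is $(b_0,b_1,\dots,b_k)$ and a work register holds $0$. If $b_0=b_r$, the entry $b_r$ is omitted and the register holds $r$. In both cases, $b_0$ is the first entry of the list.

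\begin{lem}\label{lem:absorb}
Let $t+1\le n/3$. There is a circuit $U$ with five queries that maps $\C^B\otimes\cH_{\le t}$, stored in this way, into $\cH_{\le t+1}\otimes\cM$. Its lists have length at most $t+1$.
\end{lem}

\begin{proof}
On $\C^B\otimes\cH_k$, the number $k$ is determined by the length of the list and the work register. We record it and treat each $k$ separately.

The first stage makes the state harmonic in all arguments but the first. There is nothing to do for $k=0$. Otherwise, fix $b_0$. As long as we leave the first entry alone, the urn behaves as an urn on $B'=B\setminus\{b_0\}$. A function $F\in\cH_k$ is stored as $F_0\boxplus h$. Here $F_0$ is the restriction of $F$ to tuples from $B'$, and $h=F_1\boxplus\dots\boxplus F_k$, where $F_r$ is $F$ with its $r$-th argument set to $b_0$.

On tuples containing $b_0$, the equations $\partial_sF=0$ say that each $F_r$ is harmonic over $B'$. On the remaining tuples, they say that $\partial F_0=-h$ over $B'$. Since $k\le(n-1)/3$, we may apply Lemma~\ref{lem:clean} to $B'$ with $L=-I$. The circuit does not depend on $b_0$.

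For the second stage, record the current length $l\le t+1$ of the whole list, and put $\nu=n-l+1$. By linearity, it suffices to consider $F\in\cF_l$ with $\partial_sF=0$ for all $s\ge2$. The function $h=D_1^*F$ is harmonic, because sums over different arguments commute. One query turns $F$ into $(F-D_1h)\boxplus h$. By~\eqref{eqn:exchange},
\[
\partial_1(F-D_1h)=0
\qquad\text{and}\qquad
\partial_s(F-D_1h)=\sigma_{s1}h/\sqrt\nu\quad\text{for } s\ge2.
\]
Thus $\partial(F-D_1h)=Lh$ for a formal $L$ of norm $\sqrt{(l-1)/\nu}\le1$, and Lemma~\ref{lem:clean} applies again. In total, we have used $2+1+2$ queries.
\end{proof}

\subsection{Simulation in Model (v)}

\begin{proof}[Proof of Theorem~\ref{thm:urn}]
If $T+2>n/3$, draw all $n=O(T)$ symbols. The list is then the uniform superposition of the strings of type $m$, and running $\cA$ on it is free. From now on, assume $T+2\le n/3$.

Colour the balls so that $m_a$ of them have colour $a$, and let $x_b$ be the colour of $b$. A uniformly random string of type $m$ is $x\circ\pi$ for a uniformly random bijection $\pi\colon[n]\to B$. We purify $\pi$ in the space $\cP$ of functions on bijections, where $\mathrm{Sym}(B)$ acts by composition. Let
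\[
W\colon\C^n\otimes\cP\to\C^B\otimes\cP,\qquad \ket i\ket\pi\mapsto\ket{\pi(i)}\ket\pi .
\]
This is an equivariant unitary, the action on $\C^n$ being trivial. A purified query of $\cA$ is $W^*\Phi W$, where $\Phi$ adds the colour of the ball in $\C^B$ to the answer register.

Let $\cP_t$ be spanned by the products of $t$ indicators $1_{\pi(i)=b}$. These spaces are nested, since $\sum_b1_{\pi(1)=b}=1$. After $t$ queries of $\cA$, the purifying register is supported on $\cP_t$. Also, $W$ maps $\C^n\otimes\cP_t$ into $\C^B\otimes\cP_{t+1}$.

The representation $\cP_t$ is a quotient of $(\C^n\otimes\C^B)^{\otimes t}$, and so it is isomorphic to a subrepresentation of it. Repeated use of Lemma~\ref{lem:absorb} shows that there is an equivariant isometry
\[
\iota\colon\cP_{T+1}\to\cH_{\le T+1}\otimes\cM .
\]

The simulator holds $(I\otimes\iota)\xi$, where $\xi$ is the purified state of $\cA$. Initially, the purifying register is invariant under $\mathrm{Sym}(B)$. A non-zero constant function on $k$-tuples is harmonic only for $k=0$. Hence the simulator starts with an empty list, as required.

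Let $U$ be the circuit of Lemma~\ref{lem:absorb} with $t=T+1$. The map
\[
(I\otimes\iota)\xi\;\longmapsto\;U(I\otimes\iota)W\xi,\qquad \xi\in\C^n\otimes\cP_T,
\]
is an equivariant isometry between spaces of harmonic vectors. After padding the work-spaces, Lemma~\ref{lem:free} implements it by a formal unitary $V$.

Let $\xi$ and $\xi'$ be the states of $\cA$ before and after a query. Both are supported on $\cP_T$, and $\Phi W\xi=W\xi'$. Therefore
\[
V^*U\,\Phi\,U^*V\,(I\otimes\iota)\xi=(I\otimes\iota)\xi' .
\]
This takes ten urn queries, and $\Phi$ only reads the colour of the first ball in the list. The other gates of $\cA$ are applied directly. As $\iota$ is an isometry, the registers of $\cA$ end in the state $\cA(m)$.

It remains to replace the balls by their colours. Let $\Sigma\colon\cL_m\to\cF$ be the isometry mapping $\ket{\vec a}$ to the uniform superposition of the tuples of distinct balls with colours $\vec a$. It intertwines permutations of the entries, as well as the reading of a colour. By~\eqref{eqn:draw}, it intertwines the draws of the two urns, and also their adjoints. So the same sequence of gates, which does not depend on $m$, produces $\cA(m)$ in model~(v).
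\end{proof}

\subsection{Simulation in Model (iv) for Sets}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
We run the algorithm of Theorem~\ref{thm:urn}, keeping the garbage $\psi_{a_1}\otimes\dots\otimes\psi_{a_k}$ next to the list $\vec a$. To apply a free unitary, first sort the garbage registers by their symbols. Their state then depends only on the set of symbols in the list, which the unitary preserves. Afterwards, unsort them according to the new list.

For a list of length $k$, a draw must append the state
\[
\psi'=\frac1{\sqrt{n-k}}\sum_{c\,:\,m_c=1,\ c\notin\vec a}\ket c\ket{\psi_c}.
\]
This is a normalised projection of $\psi$, and the norm $\sqrt{1-k/n}$ of the projection is known. Exact amplitude amplification~\cite{brassard:amplification}, controlled by the list, gives a unitary $O'$ with $O'\ket0=\psi'$ in $O(\sqrt{n/(n-k)})$ queries.

Consider the register of the entry being appended or removed, which holds $\ket0$ when the flag is $0$. Apply $O'^*$ to it if the flag is $1$. Exchange the flags $0$ and $1$ if the register holds $\ket0$. Apply $O'$ if the flag is $1$. This is exactly the urn query.

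If $T+2\le n/3$, each urn query costs $O(1)$. Otherwise, the total is $O\bigl(\sum_{k<n}\sqrt{n/(n-k)}\bigr)=O(n)=O(T)$.
\end{proof}

\begin{cor}\label{cor:tagged}
For every symmetric problem on $A^n$ and every error probability, including zero, the quantum query complexity is the same, up to a universal constant factor, as with an oracle preparing $n^{-1/2}\sum_i\ket{i,x_i}\ket{\psi_i}$ with arbitrary garbage.
\end{cor}

\begin{proof}
One standard query prepares such a state. Conversely, apply Theorem~\ref{thm:sets} to the set of pairs $(i,x_i)$ and an algorithm that ignores their first components.
\end{proof}

Both applications from the introduction are special cases of the next corollary. Take $N=n$ for the first one, and $g_i(z)=z_i$ for the second.

\begin{cor}\label{cor:composition}
Let $f$ be a symmetric, possibly partial, function on $A^n$. Let $g_1,\dots,g_N$ be functions of a common input string $z$, with values in $A\cup\{\bot\}$. Assume that, on every allowed $z$, exactly $n$ of these values differ from $\bot$, and that they form an input of $f$. Let $h(z)$ be the value of $f$ on this input. Then
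\[
Q(h)=O\Bigl(Q(f)\sqrt{\tfrac1n\textstyle\sum_{i=1}^NQ(g_i)^2}\Bigr).
\]
\end{cor}

\begin{proof}
Let $\chi_{i,z}=\ket{g_i(z)}$ if $g_i(z)\ne\bot$, and $\chi_{i,z}=0$ otherwise. The unit vector $\psi_z=n^{-1/2}\boxplus_i\chi_{i,z}$ encodes the uniform distribution on $n$ pairs $(i,g_i(z))$. By Theorem~\ref{thm:sets}, $h(z)$ can be evaluated with $O(Q(f))$ queries to $R_{\psi_z}$. Theorem~\ref{thm:adv}(a) gives
\[
\gamma_2\bigl(1_{h(z)\ne h(z')}\bigm|R_{\psi_z}-R_{\psi_{z'}}\bigr)=O(Q(f)).
\]

Now measure cost relative to the standard oracle of $z$. We have $\chi_{i,z}-\chi_{i,z'}=(\chi_{i,z}-\chi_{i,z'})1_{g_i(z)\ne g_i(z')}$, so this family has cost $O(Q(g_i))$. Choose its factorisation with left factors of norm at most $1$ and right factors of norm $O(Q(g_i))$. Place the left factors in a block-diagonal matrix, and stack the right factors into one column. This gives
\[
\cost(\psi_z-\psi_{z'})=O\Bigl(\sqrt{\textstyle\sum_iQ(g_i)^2/n}\Bigr).
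\]
The same bound holds for $R_{\psi_z}-R_{\psi_{z'}}$, because $R_\psi-R_\phi=(\psi-\phi)(e_0-\psi)^*+(e_0-\phi)(\psi-\phi)^*$. Multiply the two bounds, and apply Theorem~\ref{thm:adv}(a) again.
\end{proof}

\section{Sampling with Replacement}\label{sec:with}

For general types, a draw has to reject the symbol $c$ with probability $j_c/m_c$, where $m_c$ is unknown. We show that this costs an extra factor of $O(\sqrt k)$ for lists of length $k$, and that the resulting exponent is optimal.

\subsection{Upper Bound in Model (iv)}

In this section we prove Theorem~\ref{thm:upper}. It suffices to treat finite families of oracles, with a query bound $q$ independent of the family. Indeed, the oracles of each type form a compact set, and an algorithm for an $(\varepsilon/q)$-net works for all of them with additional error $O(\varepsilon)$. Since the family is finite, all spaces below can be replaced by finite-dimensional ones.

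Let the oracle $z$ have type $m$ and prepare $\psi$ with garbage $\psi_a$. Let $z'$ have type $m'$ and prepare $\phi$ with garbage $\phi_a$.

For integers $0\le j\le\mu$, let $\beta_j(\mu)=\prod_{i<j}(1-i/\mu)$ be the probability that $j$ independent choices among $\mu$ balls are distinct. It is positive and non-decreasing in $\mu$. Let $\kappa_{\mu,j}\in L^2[0,1]$ be the normalised indicator of $[0,\beta_j(\mu)]$. We encode lists by the isometry
\[
E_z\ket{\vec a}=\ket{\vec a}\otimes\bigotimes_{a\in A}\bigl(\psi_a^{\otimes j_a}\otimes\kappa_{m_a,j_a}\bigr)
\]
on $\cL_m$, and put $K=K_{zz'}=E_z^*E_{z'}$. We extend all operators by zero on lists that do not fit. The operator $K$ is diagonal, and its entries depend only on the multiset of the list.

\begin{clm}\label{clm:draw}
On lists of length $k<n$, the family $D_mK-KD_{m'}$ has cost at most $3\sqrt{(1+3k)\,n/(n-k)}$.
\end{clm}

\begin{proof}
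The operator is a direct sum of columns, one for each list $\vec a$, so we fix $\vec a$. The entries of the column are indexed by the appended symbol $c$. An entry vanishes unless $\vec a$ fits $m'$ and $(\vec a,c)$ fits $m$. When one of these conditions fails, we set the corresponding vector $u$ or $v_c$ below to zero. So assume that both hold.

Write $\mu=m_c$, $\mu'=m'_c$ and $j=j_c$, so that $j<\mu$ and $j\le\mu'$. Put $\rho=\sqrt{\mu'/\mu}$ and $s=\ip{\psi_c}{\phi_c}$. Let $g$ and $g'$ be the unit vectors that $E_z$ and $E_{z'}$ attach to $\vec a$. Let $g_{-c}$ and $g'_{-c}$ be the same vectors with the factor for $c$ removed. The removed factors have inner product
\[
\omega_j=s^j\sqrt{\frac{\beta_j(\min\{\mu,\mu'\})}{\beta_j(\max\{\mu,\mu'\})}} .
\]
The $c$-th entry of the column is
\[
\frac{\ip{g_{-c}}{g'_{-c}}}{\sqrt{n-k}}\Bigl(\sqrt{\mu-j}\;\omega_j-\sqrt{\mu'-j}\;\omega_{j+1}\Bigr),
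\]
where the second term is zero if $j=\mu'$. Using $\beta_{j+1}(\mu)=(1-j/\mu)\beta_j(\mu)$, we get that the bracket equals
\[
\sqrt{\mu-j}\;\omega_j\,(1-\rho s+\theta\rho s),
\qquad\text{where}\quad
\theta=\begin{cases}\dfrac{j(\mu-\mu')}{\mu'(\mu-j)}&\text{if }1\le j\le\mu'<\mu,\\[2mm]0&\text{otherwise.}\end{cases}
\]
On the other hand, $\ip{\ket c\otimes\psi_c}{\psi-\phi}=\sqrt{\mu/n}\,(1-\rho s)$. If $\theta\ne0$, then $\rho<1$, and we may expand $1/(1-\rho s)$ as a geometric series. Hence the entry is
\begin{equation}\label{eqn:entry}
\sqrt{\frac n{n-k}}\;\ip{\ket c\otimes\psi_c}{\psi-\phi}\;\Theta_c,
\qquad
\Theta_c=\sqrt{1-\frac j\mu}\;\ip g{g'}\Bigl(1+\sum_{l\ge1}\theta\rho^ls^l\Bigr).
\end{equation}

We now write $\Theta_c=\ip{v_c}{u}$, where $v_c$ does not depend on $z'$, and $u$ depends on neither $z$ nor $c$. Let
\[
u=g'\;\boxplus\bigbox_{a\,:\,j_a\ge1}\Bigl(\sqrt{j_a}\;g'_{-a}\otimes\ket{m'_a}\otimes\bigbox_{l\ge1}l^{-3/4}\phi_a^{\otimes(j_a+l)}\Bigr).
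\]
Since $\sum_ll^{-3/2}<3$, we have $\|u\|^2\le1+3k$.

The vector $v_c$ has $\sqrt{1-j/\mu}\;g$ in the first summand. If $j\ge1$, it also has
\begin{equation}\label{eqn:v}
\frac1{\sqrt j}\;g_{-c}\otimes\sum_{t=j}^{\mu-1}\lambda_t\ket t\otimes\bigbox_{l\ge1}l^{3/4}\Bigl(\frac t\mu\Bigr)^{l/2}\psi_c^{\otimes(j+l)}
\end{equation}
in the summand $a=c$, where
\[
\lambda_t=\sqrt{\Bigl(1-\frac j\mu\Bigr)\frac{\beta_j(t)}{\beta_j(\mu)}}\cdot\frac{j(\mu-t)}{t(\mu-j)} .
\]
All its other summands are zero. Only the term $t=\mu'$ of~\eqref{eqn:v} contributes to the inner product, and so $\ip{v_c}u=\Theta_c$.

Let us bound the norm of~\eqref{eqn:v}. For $j\le t\le\mu-1$,
\[
\frac{\beta_j(t)}{\beta_j(\mu)}\le\frac{\beta_j(\mu-1)}{\beta_j(\mu)}=\frac{\mu-j}\mu\Bigl(\frac\mu{\mu-1}\Bigr)^j\le \mathrm e\,\frac{\mu-j}{\mu},
\qquad\text{hence}\qquad
\lambda_t^2\le\mathrm e\,\frac{j^2}{t^2}\Bigl(1-\frac t\mu\Bigr)^2 .
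\]
For $0\le y<1$, the Cauchy--Schwarz inequality gives
\[
\sum_{l\ge1}l^{3/2}y^l\le\Bigl(\sum_l ly^l\sum_l l^2y^l\Bigr)^{1/2}\le\frac{\sqrt2\,y}{(1-y)^{5/2}} .
\]
So the squared norm of~\eqref{eqn:v} is at most
\[
\sqrt2\,\mathrm e\sum_{t=j}^{\mu-1}\frac jt\cdot\frac1{\sqrt{\mu(\mu-t)}}\le2\sqrt2\,\math{e}<8,
\]
and $\|v_c\|\le3$.

By~\eqref{eqn:entry}, the column is $\sqrt{n/(n-k)}\;\Upsilon_z^*\bigl((\psi-\phi)\otimes u\bigr)$, where $\Upsilon_z$ has columns $\ket c\otimes\psi_c\otimes v_c$. These columns are orthogonal, so $\|\Upsilon_z\|\le3$. As $\psi-\phi=(O_z-O_{z'})\ket0$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\xi_m$ be the final state of the algorithm of Theorem~\ref{thm:urn}, and put $\sigma_z=E_z\xi_m$. The isometry $E_z$ does not touch the work-space, so it suffices to prepare $\sigma_z$.

Follow the inner product $\ip{\xi_m}{K\xi_{m'}}$ through the algorithm. It starts at $1$, and free unitaries do not change it. A query changes it by a family whose cost is at most that of $C_mK-KC_{m'}$, restricted to the lengths in use.

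Consider the block formed by lists of length $k$ with flag $0$ and lists of length $k+1$ with flag $1$. On this block, $C_m=I-\Lambda_m\Lambda_m^*$, where $\Lambda_mF=F\boxplus(-D_mF)$ and $\|\Lambda_m\|=\sqrt2$. Thus
\[
KC_{m'}-C_mK=\Lambda_m(\Lambda_m^*K-K\Lambda_{m'}^*)+(\Lambda_mK-K\Lambda_{m'})\Lambda_{m'}^* .
\]
Up to sign, the second bracket is the family from Claim~\ref{clm:draw}, and the first is its adjoint with $z$ and $z'$ exchanged. So the block has cost $O\bigl(\sqrt{(k+1)n/(n-k)}\bigr)$.

If $T+2\le n/3$, there are $10T$ queries, each of cost $O(\sqrt T)$. Otherwise, the total is $O\bigl(\sum_{k<n}n/\sqrt{n-k}\bigr)=O(n^{3/2})$. In both cases $\cost(1-\ip{\sigma_z}{\sigma_{z'}})=O(T^{3/2})$, and Theorem~\ref{thm:adv}(b) completes the proof.
\end{proof}

\subsection{Lower Bounds in Model (iv)}

In this section we prove Theorem~\ref{thm:lower}. In both parts, the alphabet has at most $n$ symbols and is split into pairs. The type is random, and its restrictions to different pairs are independent. Each symbol occurs at most twice, and each pair has total multiplicity at most $3$. The oracle is $R_\psi$ with
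\[
\psi=\sum_a\zeta_a\ket a,\qquad \zeta_a=\sqrt{p_a}\,\mathrm e^{\mathrm i\alpha_a},
\]
where the phases $\alpha_a$ are independent and uniform. We regard the state of an algorithm as a square-integrable vector-valued function of the type and the phases.

For $d\in\mathbb Z_{\ge0}^A$, write $\zeta^d=\prod_a\zeta_a^{d_a}$, and define $p^d$ similarly. The monomials $\zeta^d$ are orthogonal, and in our examples they are non-zero. Let $\cK$ be their closed span, and let $P$ be the projector onto it. Multiplication by $\zeta_a$ maps the normalised monomial $\zeta^d$ to the normalised monomial $\zeta_a\zeta^d$ with coefficient $\sqrt{\bar p_a(d)}$, where
\[
\bar p_a(d)=\E[p_ap^d]\big/\E[p^d].
\]

Let $\Lambda$ be multiplication by $e_0-\psi$, as a map from $\cK$ to vectors with coordinates in $\cK$. Since $\Lambda^*\Lambda=2I$, the operator $\tilde R=I-\Lambda\Lambda^*$ is unitary on the space of such vectors.

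\begin{clm}\label{clm:record}
Let $\xi$ be the state of an algorithm after $t\le\sqrt n/8$ queries to $R_\psi$. Let $\tilde\xi$ be its state when $\tilde R$ is used instead.
\begin{itemize}
\item[(a)] We have $\|\xi-\tilde\xi\|\le t\sqrt{6/n}$.
\item[(b)] The state $\tilde\xi$ has total degree at most $t$. Its part on the monomials with $\max_ad_a\ge k$ has norm at most $2\sqrt n\,(4t/\sqrt n)^k$.
\end{itemize}
\end{clm}

\begin{proof}
If $F$ has coordinates in $\cK$, then $(R_\psi-\tilde R)F=(e_0-\psi)(I-P)\psi^*F$. Write $\psi^*F=\sum_ih_i$, where $h_i$ is the sum of $\bar\zeta_aF_a$ over the $i$-th pair.

By independence, $P$ is a tensor product of projectors $P_i$ over the pairs. The function $h_i$ is fixed by all $P_{i'}$ with $i'\ne i$. So the vectors $(I-P)h_i=(I-P_i)h_i$ are orthogonal. Each pair has probability at most $3/n$, hence $\sum_i\|h_i\|^2\le(3/n)\|F\|^2$. Thus one query introduces error at most $\sqrt{6/n}$, which proves~(a).

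For~(b), note that a query raises the total degree by at most one. Fix $a$, and write $\Lambda=\Lambda'-Z$, where $Z$ is multiplication by $\zeta_a\ket a$. The part of $\tilde R$ that changes $d_a$ is $Z\Lambda'^*+\Lambda'Z^*$. It changes $d_a$ by one, and its norm is at most $2\sqrt2\sqrt{2/n}=4/\sqrt n$. The rest of $\tilde R$ is the block-diagonal part of a unitary, so it is a contraction. Therefore, the part of $\tilde\xi$ with $d_a\ge k$ has norm at most
\[
\sum_{l\ge k}\binom tl\Bigl(\frac4{\sqrt n}\Bigr)^l\le2\Bigl(\frac{4t}{\sqrt n}\Bigr)^k .
\]
It remains to sum the squares over $a$.
\end{proof}

Fix an integer $k>1/\delta$, and consider an algorithm making $t\le n^{1/2-\delta}$ queries. Call $d$ \emph{good} if $\sum_ad_a\le t$ and all $d_a<k$. By the claim, $\|\xi-\tilde\xi\|=o(1)$. Moreover, at every step, the part of $\tilde\xi$ outside the good monomials has norm $o(1/t)$.

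\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
There are $n/3$ pairs. In each of them, one symbol occurs once and the other occurs twice. The task is to output $r=2^{k+1}$ distinct symbols that occur twice.

In model~(i), we use the collision algorithm of~\cite{brassard:collision}. Query $\lceil n^{1/3}\rceil$ random positions. With high probability, $\Omega(n^{1/3})$ other positions hold one of the symbols seen. Grover search finds $r$ of them with $O_\delta(n^{1/3})$ queries.

For the lower bound, choose the repeated symbol of each pair uniformly at random. Up to an error of $o(1)$, the final state is $\sum_d\zeta^d\xi_d$, where $d$ ranges over the good vectors and the $\xi_d$ do not depend on the input. Also, $\sum_d\E[p^d]\|\xi_d\|^2\le1$. Let $\Pi_m$ project onto the correct outputs. Averaging over the phases removes the cross terms, so the success probability is
\[
\sum_d\E\bigl[p^d\|\Pi_m\xi_d\|^2\bigr]+o(1).
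\]
Reweight the distribution of the type by $p^d$. The pairs remain independent. Within each pair, the odds between the two possibilities are at most $2^{k-1}$, so each has probability at most $1-2^{-k}$. A correct output involves $r$ different pairs. Hence any fixed output is correct with probability at most $(1-2^{-k})^r\le\mathrm e^{-2}$, and the success probability is at most $\mathrm e^{-2}+o(1)<1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $\eta=n^{-1/4}$. The alphabet has $n$ symbols. The task is to decide whether the string has no repeated symbols or at least $\eta n/4$ of them.

In the second case, a random set of $O(\sqrt{n/\eta})$ positions contains a repetition with probability at least $9/10$. Running element distinctness~\cite{ambainis:distinctness} on this set takes $O((n/\eta)^{1/3})=O(n^{5/12})$ queries in model~(i).

For the lower bound, we compare two distributions. In the first, all $m_a=1$. In the second, each pair independently has multiplicities $(2,0)$ or $(0,2)$ with probability $\eta/2$ each, and $(1,1)$ otherwise. The promise then holds with probability $1-o(1)$.

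Identify the normalised monomials of the two distributions, and let $\Lambda_0$ and $\Lambda_1$ be the two versions of $\Lambda$. The columns of $\Lambda_1-\Lambda_0$ are orthogonal. The column $d$ has squared norm
\[
\sum_a\Bigl(\sqrt{\bar p_a(d)}-\sqrt{1/n}\Bigr)^2,
\]
where $\bar p$ refers to the second distribution. This is twice the squared Hellinger distance between the two predictions for the next sample.

A pair contributes nothing if both its exponents are zero or both are positive. If they are $j$ and $0$ with $1\le j<k$, then its two values of $\bar p$ are $(1\pm w)/n$, where
\[
w=\frac{\eta2^{j-1}}{1-\eta+\eta2^{j-1}}\le2^k\eta .
\]
So each good column has norm at most $2^k\eta\sqrt{2t/n}$.

The set of good vectors is closed under decreasing coordinates. Hence, on states supported on good monomials, the two versions of $\tilde R$ differ by at most $2\sqrt2$ times this bound. By a hybrid argument, the two final states $\tilde\xi$ are at distance
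\[
O\bigl(2^k\eta\,t^{3/2}/\sqrt n\bigr)+o(1)=o(1).
\]
By Claim~\ref{clm:record}(a), the two acceptance probabilities differ by $o(1)$.
\end{proof}

\section{Summary and Future Work}

We have shown that a quantum urn exactly simulates queries to a shuffled string, with constant overhead. For symmetric problems, it follows that models~(i) and~(iv) are equivalent when the symbols are distinct or the samples carry their positions. In general, the two models are related by a power of $3/2$, which is optimal for search problems.

Several questions remain. For decision problems, we only know that the optimal exponent lies between $6/5$ and $3/2$. We also do not know the best simulation as a function of both $T$ and $n$, since our example for the exponent $3/2$ has $T$ of order $n^{1/3}$. Finally, the unitary $V$ in the proof of Theorem~\ref{thm:urn} comes from an existence argument. An efficient implementation of it would be the main step towards a time-efficient simulation.

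{\small
\begin{thebibliography}{99}

\bibitem{ambainis:distinctness}
A.~Ambainis. Quantum walk algorithm for element distinctness. \emph{SIAM Journal on Computing}, 37(1), 2007.

\bibitem{ambainis:variable}
A.~Ambainis. Quantum search with variable times. \emph{Theory of Computing Systems}, 47(3), 2010.

\bibitem{belovs:variations}
A.~Belovs. Variations on quantum adversary. arXiv:1504.06943, 2015.

\bibitem{belovs:distributions}
A.~Belovs. Quantum algorithms for classical probability distributions. In \emph{Proc.\ ESA}, 2019.

\bibitem{brassard:amplification}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics}, 305, 2002.

\bibitem{brassard:collision}
G.~Brassard, P.~H{\o}yer, and A.~Tapp. Quantum cryptanalysis of hash and claw-free functions. In \emph{Proc.\ LATIN}, 1998.

\bibitem{bravyi}
S.~Bravyi, A.~W.~Harrow, and A.~Hassidim. Quantum algorithms for testing properties of distributions. arXiv:0907.3920, 2009.

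\bibitem{carolan}
J.~Carolan. Compressed permutation oracles. Preprint, 2025.

\bibitem{carolanMajenz}
J.~Carolan and C.~Majenz. Compressed permutation oracles revisited. arXiv:2609.28469, 2026.

\bibitem{foxman}
B.~Foxman, A.~Lombardi, F.~Ma, B.~Nehoran, and J.~Wright. Quantum lazy sampling and path recording for any group. arXiv:2606.30281, 2026.

\bibitem{gilani}
A.~S.~Gilani, D.~Wang, P.~Wu, and X.~Zhou. Quantum algorithms on edge lists: hiding, shuffling, and cycle finding. arXiv:2412.17786, 2024.

\bibitem{gilyen}
A.~Gily\'en and T.~Li. Distributional property testing in a quantum world. arXiv:1902.00814, 2019.

\bibitem{huang}
Y.~Huang, L.~Li, Z.~Ye, and S.~Zheng. Optimal separations between randomized and quantum query complexity under permutation symmetry. arXiv:2611.08919, 2026.

\bibitem{liu}
Q.~Liu and M.~Zhandry. On finding quantum multi-collisions. In \emph{Proc.\ EUROCRYPT}, 2019.

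\bibitem{montanaro}
A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proceedings of the Royal Society A}, 471, 2015.

\bibitem{paninski}
L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 54(10), 2008.

\bibitem{rosmanis}
A.~Rosmanis. Tight bounds for inverting permutations via compressed oracle arguments. arXiv:2103.08975, 2021.

\bibitem{zhandry}
M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{Proc.\ CRYPTO}, 2019.

\end{thebibliography}
}

\end{document}
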